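# A Kolmogorov-width barrier for decreasing-gain recursive algorithms in nonlinear least squares

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how accurately nonlinear least-squares problems can be solved recursively when the inputs have a limiting distribution and the outputs are bounded but otherwise arbitrary. The algorithms considered have gain $1/t$, bounded update directions, and update and estimation maps that are uniformly Lipschitz in the state. Their order $n$ is the number of state variables whose update involves the output. For updates affine in the output, as in the extended Kalman filter, the best worst-case error floor on a compact symmetric class of functions is proved to lie between $d_{2n}^2/2$ and $d_n^2$, where $d_n$ is the Kolmogorov width of the class. The upper bound comes from linear regression on fixed basis functions. For general updates, lower bounds are obtained in terms of $L^1$ widths. As an application, such algorithms cannot attain Barron's dimension-independent rate for neural networks. Moreover, tracking the least-squares weights of one neuron with $m$ inputs within $c/\sqrt m$ can require order exponential in $m$, even when the cost is uniformly strongly convex. For periodic inputs, batch and iterated filters with arbitrary gains are also covered.

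**Keywords** Nonlinear least squares · Extended Kalman filter · Recursive optimization · Kolmogorov width · Neural networks

## 1 Introduction

Recursive algorithms fit a nonlinear model to a growing data set by updating a state of fixed dimension. The extended Kalman filter (EKF) and on-line backpropagation are the standard examples. Convergence theories exist for stationary data [1] and for repeated sweeps through a fixed data set [2, 3]. Alessandri, Cuneo, Pagnan, and Sanguineti [4] posed the problem without statistical assumptions, with neural-network training in view. For a modified EKF (MEKF), under conditions on the filter's trajectory, they bounded the distance from the current least-squares solution by a decaying term plus a constant. This raises a basic question: how small can the remaining error be made by an algorithm of a given size?

We address this question for *regular recursions*. These have gain $1/t$, bounded update directions, and update and estimation maps that are uniformly Lipschitz in the state. The *order* $n$ counts only the variables whose update involves the output. For the EKF it is the number of weights, and the covariance matrix is not counted. The inputs may be any sequence with a limiting distribution, and errors are taken in the worst case over bounded outputs. There are three main results.

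1. Suppose that the update is affine in the output. On a compact symmetric class, the least constant in an asymptotic bound "mean-square error ≤ mean-square disturbance + constant" lies between $d_{2n}^2/2$ and $d_n^2$. So no nonlinear model trained in this way improves by more than a factor of two on linear regression with $2n$ suitable fixed functions (Theorem 1).
2. For any regular recursion, the excess least-squares cost on a bounded symmetric class is bounded below in terms of an $L^1$ width. If the class is also compact and convex, the recursion can be replaced by fixed linear statistics. This costs a constant factor in accuracy and the logarithm of a covering number in order (Theorem 2).
3. The obstruction is present without local minima. For smooth and uniformly strongly convex costs, the error in tracking the minimizer is bounded below in terms of an $L^1$ width of the model's derivatives (Theorem 3).

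Neural networks are attractive because they can approximate some classes far better than linear spaces of comparable dimension [5, 6]. Our results show that training by regular recursions loses this advantage in the worst case. For periodic inputs, the lower bound of Theorem 1 extends to the batch and iterated filters of [4], with no assumption on their gains. It does not cover the unperturbed single-sample MEKF, whose gain does not vanish.

The lower bounds known to us are of a different kind. Jenkinson Alvarez [7] determines, for convex residual losses, the dimension of a continuous state that reproduces the minimizer *exactly*. That argument gives no error floor. Chen, Papadimitriou, and Peng [8] prove that learning each of many tasks needs memory linear in their number. Statistical-query bounds [9] restrict the number and precision of the steps. In that line, Karchmer and Malach [10] reduce distribution-free gradient descent to random features, whose number is polynomial in the number of parameters, the number of steps, and the inverse precision. Here time is unlimited and arithmetic is exact.

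Section 2 defines the algorithms and proves the main results. Section 3 treats batch and iterated algorithms and other gains. Section 4 applies the bounds to neural networks, and Sect. 5 concludes. Two lemmas are deferred to the Appendix.

## 2 Statement of the problem and analysis of the algorithms

We write $|\cdot|$ for the Euclidean norm. Let $X\subset\mathbb R^m$ be compact, and let $C(X)$ carry the supremum norm $\|\cdot\|_\infty$. A set $\Gamma\subset C(X)$ is *symmetric* if $-\Gamma=\Gamma$, and *balanced* if $\theta\Gamma\subset\Gamma$ for $|\theta|\le1$. A *prior* is a finitely supported probability measure on $C(X)$.

The data are pairs $(x_t,y_t)\in X\times\mathbb R$, $t=1,2,\dots$. A function $g$ on $X$ is identified with the sequence $\{g(x_t)\}$. For a sequence $u$ and a finite set $I$ of times, let
$$[u]_I^2=\frac1{|I|}\sum_{t\in I}u_t^2,\qquad [u]_t=[u]_{\{1,\dots,t\}}.$$

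**Problem NLS$_t$** Given $\Gamma\subset C(X)$, minimize $J_t(g)=[y-g]_t^2$ over $g\in\Gamma$.

Typically $\Gamma=\{\gamma(w,\cdot):w\in W\}$ for a model $\gamma$ with weights $w\in W\subset\mathbb R^q$.

**Assumption 1** The measures $t^{-1}\sum_{i\le t}\delta_{x_i}$ converge weakly to a probability measure $\mu$.

This holds for periodic inputs and for almost every trajectory of an ergodic system on $X$. The input sequence is fixed from now on, and the algorithm may know it. The symbols $\|\cdot\|_j$ and $\operatorname{dist}_j$ refer to $L^j(\mu)$, $j=1,2$, and $\langle g,h\rangle=\int gh\,d\mu$. The Kolmogorov width of $\Gamma$ and the mean $L^1$ width of a prior $\nu$ are
$$d_n(\Gamma)=\inf_{\dim V\le n}\ \sup_{f\in\Gamma}\operatorname{dist}_2(f,V),\qquad \rho_n(\nu)=\inf_{\dim V\le n}\mathbb E_{f\sim\nu}\operatorname{dist}_1(f,V),$$
where $V$ ranges over linear subspaces of $L^2(\mu)$ and $L^1(\mu)$, respectively.

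**Definition 1** A *regular recursion of order $n$* is an algorithm
$$s_t=s_{t-1}+\frac1tG_t(s_{t-1},x_t,y_t),\qquad \hat g_t=\pi_t(s_t)\in C(X),\tag{1}$$
with a given $s_0\in\mathbb R^D$ and any finite $D\ge n$, that satisfies the following conditions.

(i) Only the first $n$ components of $G_t$ depend on $y_t$.

(ii) For every $B$ there are a constant $L$ and a set $\Sigma$, containing all states reachable with outputs in $[-B,B]$, such that
$$|G_t(s,x_t,y)|\le L,\qquad |G_t(s,x_t,y)-G_t(s',x_t,y)|+\|\pi_t(s)-\pi_t(s')\|_\infty\le L|s-s'|$$
for all $t$, all $|y|\le B$, and all $s,s'\in\Sigma$.

The recursion is *of Kalman type* if $G_t$ is affine in $y_t$.

No regularity in $t$, $x$, or $y$ is required of a general $G_t$, and $\hat g_t$ need not belong to $\Gamma$.

For example, let $H_t=\partial_w\gamma(\hat w_{t-1},x_t)$, and let $P_t$ be the covariance matrix of the EKF for constant weights. In terms of $M_t=P_t^{-1}/(t+1)$, the filter reads
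$$M_t=M_{t-1}+\frac{H_t^TH_t-M_{t-1}}{t+1},\qquad \hat w_t=\hat w_{t-1}+\frac{M_t^{-1}H_t^T\,(y_t-\gamma(\hat w_{t-1},x_t))}{t+1}.$$
Suppose that $\gamma$ and its first two derivatives in $w$ are bounded on a convex set containing the estimates, and that the matrices $M_t^{-1}$ are uniformly bounded. Then this is a Kalman-type recursion of order $q$. The last condition is unnecessary if $M_t^{-1}$ is replaced by $(M_t+c\,\mathrm{Id})^{-1}$ with $c>0$. Replacing it by a multiple of the identity gives backpropagation.

A second example is the *linear recursion*
$$b_t=b_{t-1}+\frac1t\big(y_t\phi(x_t)-b_{t-1}\big),\qquad b_0=0,\tag{2}$$
where $\phi=(\phi_1,\dots,\phi_n)$ is a fixed vector of continuous functions. Its state is $b_t=t^{-1}\sum_{i\le t}y_i\phi(x_i)$.

Our lower bounds rest on one observation. Over a short stretch of time, a regular recursion responds to only $n$ linear forms of the outputs. If those forms vanish, the state stays near a reference trajectory, so the forms used later can be predicted as well.

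To make this precise, take integers $K\ge2$ and $M\ge1$, and a multiple $\tau$ of $M$. We divide the *window* $(\tau,K\tau]$ into consecutive *blocks* $I$ of length $\tau/M$, and write $\operatorname{avg}_I$ for the mean over the blocks. Call a finite-dimensional space $S$ of functions *admissible* if its elements are bounded, Borel, and continuous $\mu$-almost everywhere, and if $\|\cdot\|_2$ is a norm on $S$. For fixed $K$ and $M$, Assumption 1 gives
$$\frac1{|I|}\sum_{t\in I}g(x_t)\to\int g\,d\mu\qquad(\tau\to\infty)\tag{3}$$
for every bounded, Borel, almost everywhere continuous $g$. The convergence is uniform over the blocks and over bounded subsets of finite-dimensional spaces of such functions.

**Proposition 1** *Suppose that Assumption 1 holds. Fix a regular recursion of order $n$, an admissible space $S$, a finite set $F\subset C(X)$, and $B\ge1$, $K\ge2$, $\delta>0$. Then there is $M$ such that, for all large multiples $\tau$ of $M$ and all $y_1,\dots,y_\tau\in[-B,B]$, there are subspaces $V_I\subset S$ of dimension at most $n$ with the following property.*

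*Choose any $h_I\in S$ orthogonal to $V_I$, one for each block. Say that a sequence $z$ on the window is hidden if the continuations $y=z$ and $y=-z$ lead to states at time $K\tau$ within distance $\delta$ of each other.*

*(a) If the recursion is of Kalman type and $\|h_I\|_\infty\le B$ for all $I$, then the sequence $z_t=h_I(x_t)$, $t\in I$, is hidden.*

*(b) If $\|h_I\|_\infty\le1$ for all $I$, then there is a hidden sequence with values $\pm1$ such that*
$$\Big|\frac1{|I|}\sum_{t\in I}z_tf(x_t)-\langle h_I,f\rangle\Big|\le\delta\quad\text{for all }I\text{ and all }f\in F.\tag{4}$$

*Proof* Let $U_t(s)$ and $A_t(s)$ be the half-sum and half-difference of $G_t(s,x_t,1)$ and $G_t(s,x_t,-1)$. Then
$$G_t(s,x_t,y)=U_t(s)+yA_t(s)$$
for $y=\pm1$, and for all $y$ in the Kalman case. Extend $U_t$ and $A_t$ from $\Sigma$ to $\mathbb R^D$ componentwise, by McShane's theorem and truncation. After enlarging $L$, they are bounded by $L$ and $L$-Lipschitz. Only the first $n$ components of $A_t$ can be nonzero.

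Define the reference trajectory and the vectors $k_t$ by
$$\bar s_\tau=s_\tau,\qquad \bar s_t=\bar s_{t-1}+\frac1tU_t(\bar s_{t-1}),\qquad k_t=\frac1tA_t(\bar s_{t-1}).$$
Thus $|k_t|\le L/\tau$. The linear map $h\mapsto\sum_{t\in I}h(x_t)k_t$ on $S$ has rank at most $n$. Let $V_I$ be the orthogonal complement in $S$ of its kernel.

In case (a), $\sum_{t\in I}z_tk_t=0$ for every block. In case (b), draw independent signs $z_t$ with means $h_I(x_t)$. The vector $\sum_{t\in I}z_tk_t$ then has mean zero and second moment at most $L^2/\tau$. The block average in (4) has variance at most $M\|f\|_\infty^2/\tau$, and its mean is $\langle h_I,f\rangle+o(1)$ by (3). By Chebyshev's inequality, for large $\tau$ some realization satisfies both (4) and
$$\Big|\sum_{t\in I}z_tk_t\Big|\le\frac1{KM^2}\quad\text{for all }I.$$

In both cases every partial sum $\sum_{\tau<i\le t}z_ik_i$ has norm at most $(1+BL)/M$. Indeed, the complete blocks contribute at most $1/M$, and an incomplete block contributes at most $BL/M$. Hence, for either continuation, $e_t=s_t-\bar s_t$ satisfies
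$$|e_t|\le\frac{1+BL}M+\sum_{i=\tau+1}^t\frac{(1+B)L}i\,|e_{i-1}|.$$
Since $\sum_{\tau<i\le K\tau}1/i\le\ln K$, Gronwall's inequality yields $|e_{K\tau}|\le K^{(1+B)L}(1+BL)/M$. It suffices to have chosen $M$ so that this is at most $\delta/2$. □

The subspaces $V_I$ are determined before the functions $h_I$ are chosen. We may therefore select a target that is poorly represented by them on average.

We use two measures of performance.

**Definition 2** For $\kappa\ge1$, the *error floor* and the *excess cost* of an algorithm on $\Gamma$ are
$$\mathcal E_\kappa=\sup_{f\in\Gamma}\ \sup_{y\text{ bounded}}\ \limsup_{t\to\infty}\big([\hat g_t-f]_t^2-\kappa[y-f]_t^2\big),$$
$$\mathcal R=\sup_{|y_i|\le1}\ \limsup_{t\to\infty}\Big(J_t(\hat g_t)-\inf_\Gamma J_t\Big).$$

Thus, for data $y_t=f(x_t)+\eta_t$, the floor is the least constant in the asymptotic bound $[\hat g_t-f]_t^2\le\kappa[\eta]_t^2+\mathcal E_\kappa+o(1)$. If $\Gamma$ is compact and convex, the exact solution of Problem NLS$_t$ has $\mathcal E_1=0$, because projection onto a convex set is nonexpansive.

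For a prior $\nu$, let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the operator $u\mapsto\mathbb E_\nu\langle u,f\rangle f$ on $L^2(\mu)$, padded with zeros.

**Theorem 1** *Suppose that Assumption 1 holds and that $\Gamma$ is symmetric.*

*(i) For every Kalman-type recursion of order $n$ and every prior $\nu$ on $\Gamma$,*
$$\mathcal E_\kappa\ge\sum_j\lambda_j-\kappa\sum_{j\le n}\lambda_j.\tag{5}$$

*(ii) If $\Gamma$ is compact, every such recursion satisfies $\mathcal E_1\ge\big(1-\frac n{k+1}\big)d_k(\Gamma)^2$ for all $k\ge n$.*

*(iii) If $\Gamma$ is compact and $\delta>0$, some linear recursion of order at most $n$, with $\hat g_t=b_t^T\phi$, has $\mathcal E_1\le d_n(\Gamma)^2+\delta$.*

*In particular, for compact symmetric $\Gamma$, the infimum over Kalman-type recursions of order $n$ satisfies*
$$\tfrac12\,d_{2n}(\Gamma)^2\le\inf\mathcal E_1\le d_n(\Gamma)^2.$$

*Proof* (i) Let $\beta$ be the right-hand side of (5), and let $F$ be the support of $\nu$. Let $S$ be spanned by a maximal subset of $F$ that is linearly independent in $L^2(\mu)$. Then $S$ is admissible, and each $f\in F$ agrees almost everywhere with some $\tilde f\in S$. Choose $B\ge1$ that bounds the supremum norms of all $f\in F$ and of all $h\in S$ with $\|h\|_2\le\max_F\|f\|_2$.

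Take any finite initial segment of outputs in $[-B,B]$, and fix $K$ and $\delta$. Extend the segment by zeros up to a large time $\tau$, and apply Proposition 1. Let $\Pi_I$ be the orthogonal projection onto $V_I$. We have $\mathbb E_\nu\|f\|_2^2=\sum_j\lambda_j$, and Ky Fan's maximum principle gives $\mathbb E_\nu\|\Pi_If\|_2^2\le\sum_{j\le n}\lambda_j$. So some $f\in F$ satisfies
$$\|f\|_2^2-\kappa\operatorname{avg}_I\|\Pi_If\|_2^2\ge\beta.\tag{6}$$

Put $h_I=\tilde f-\Pi_If$, and let $z$ be the sequence of Proposition 1(a). The outputs $\pm z$ produce estimates $\hat g^\pm$ at time $T=K\tau$ with $\|\hat g^+-\hat g^-\|_\infty\le L\delta$. Therefore
$$2[f]_T\le[\hat g^+-f]_T+[\hat g^-+f]_T+L\delta.$$
For one sign $\sigma$ it follows that $[\hat g^\sigma-\sigma f]_T^2\ge[f]_T^2-BL\delta$. With the outputs $\sigma z$ on the window, (3) gives
$$[y-\sigma f]_T^2\le\frac{4B^2}K+\operatorname{avg}_I\|\Pi_If\|_2^2+o(1)$$
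as $\tau\to\infty$. Combining these bounds with (6),
$$[\hat g_T-\sigma f]_T^2-\kappa[y-\sigma f]_T^2\ge\beta-BL\delta-\frac{4\kappa B^2}K-o(1).$$

Now repeat the construction, taking the outputs chosen so far as the initial segment. Let $K\to\infty$ and $\delta\to0$, and take $\tau$ large enough at each step. The constants $B$ and $L$ in the last display do not change. This produces one bounded output sequence. Some function $\sigma f\in\Gamma$ is selected infinitely often, which proves (5).

(ii) Let $F\subset\Gamma$ be a finite $\delta$-net. Let $\mathcal Q$ be the compact convex set of self-adjoint operators $Q$ on $\operatorname{span}F\subset L^2(\mu)$ with $0\le Q\le\mathrm{Id}$ and $\operatorname{tr}Q\le n$. For every prior on $F$, part (i) gives
$$\min_{Q\in\mathcal Q}\mathbb E_\nu\langle f-Qf,f\rangle=\sum_{j>n}\lambda_j\le\mathcal E_1.$$
By the minimax theorem, a single $Q\in\mathcal Q$ satisfies $\langle f-Qf,f\rangle\le\mathcal E_1$ for all $f\in F$. Let $V$ be spanned by its $k$ leading eigenvectors, or by all of them if there are fewer. The remaining eigenvalues are at most $n/(k+1)$. Hence
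$$\Big(1-\frac n{k+1}\Big)\operatorname{dist}_2(f,V)^2\le\mathcal E_1,\qquad f\in F.$$
Letting $\delta\to0$ proves the claim.

(iii) Since $C(X)$ is dense in $L^2(\mu)$, there are at most $n$ orthonormal continuous functions $\phi_j$ whose span $V$ satisfies $\sup_\Gamma\operatorname{dist}_2(f,V)^2\le d_n(\Gamma)^2+\delta$. Their empirical Gram matrix tends to the identity. So $b_t^T\phi$ differs by $o(1)$ from $\Pi_ty$, where $\Pi_t$ is the orthogonal projection onto $V$ for $[\cdot]_t$. Finally,
$$[\Pi_ty-f]_t^2=[\Pi_t(y-f)]_t^2+[f-\Pi_tf]_t^2\le[y-f]_t^2+\operatorname{dist}_2(f,V)^2+o(1).\qquad\square$$

Two ingredients of this proof are classical. Running an adaptive method on zero data goes back to Bakhvalov [11], and the comparison of widths with eigenvalue sums to Ismagilov [12]. In Bakhvalov's setting the total number of measurements is limited. Here it is infinite, and only the number per block matters.

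We next drop the requirement that the update be affine in the output. This admits, for instance, clipped residuals and on-line estimates of the noise variance.

**Theorem 2** *Suppose that Assumption 1 holds, that $\Gamma$ is symmetric, and that $\|f\|_\infty\le1$ on $\Gamma$.*

*(i) For every regular recursion of order $n$ and every prior $\nu$ on $\Gamma$,*
$$\mathcal R\ge2\rho_n(\nu)-\mathbb E_\nu\|f\|_2^2.\tag{7}$$

*(ii) Let $\Gamma$ be compact and balanced, let $0<\epsilon\le1$, and let $f_1,\dots,f_{\mathcal N}\in\Gamma$ be an $\epsilon$-net in the supremum norm. Suppose that some regular recursion of order $n$ has $\mathcal R\le\epsilon$. Then some linear recursion (2) of order at most $n(1+2\log_2\mathcal N)$, with a Lipschitz estimation map into the convex hull of $\Gamma$, has $\mathcal R\le25\sqrt\epsilon$. If $\Gamma$ is convex, one can achieve $\mathcal R\le145\epsilon$.*

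*Proof* (i) Let $\beta$ be the right-hand side of (7). We may truncate $\hat g_t$ to $[-1,1]$, since this preserves regularity and does not increase $J_t$. Fix $K$, $\delta$, and an initial segment of outputs. Take the space $S$ of Lemma 1 (see the Appendix) for the support $F$ of $\nu$, and apply Proposition 1 with $B=1$. Some $f\in F$ satisfies
$$2\operatorname{avg}_I\operatorname{dist}_1(f,V_I)-\|f\|_2^2\ge\beta.$$
Lemma 1 provides $h_I\perp V_I$ with $\|h_I\|_\infty\le1$ and $\langle h_I,f\rangle\ge\operatorname{dist}_1(f,V_I)-\delta$. Let $z$ be the sequence of signs given by Proposition 1(b). On the window $\mathcal W$,
$$[z-f]_{\mathcal W}^2\le1-\beta+4\delta+o(1).$$

The two estimates at time $T=K\tau$ satisfy
$$2=[2z]_{\mathcal W}\le[z-\hat g^+]_{\mathcal W}+[-z-\hat g^-]_{\mathcal W}+L\delta.$$
So $[\sigma z-\hat g^\sigma]_{\mathcal W}^2\ge1-L\delta$ for one sign $\sigma$. With the outputs $\sigma z$ we obtain
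$$J_T(\hat g_T)-J_T(\sigma f)\ge\Big(1-\frac1K\Big)\big(\beta-(L+4)\delta\big)-\frac4K-o(1).$$
Concatenating windows as in Theorem 1 proves (7).

(ii) We first show that for every finite $\mathcal U\subset\Gamma$ there is a space $V$ of dimension at most $n(1+\log_2|\mathcal U|)$ with
$$\operatorname{dist}_1(u,V)\le2(\epsilon+\|u\|_2^2),\qquad u\in\mathcal U.\tag{8}$$
Apply (7) to the prior on $\mathcal U$ with weights proportional to $1/(\epsilon+\|u\|_2^2)$. This gives a space $V_1$ of dimension at most $n$ for which the ratios $\operatorname{dist}_1(u,V_1)/(\epsilon+\|u\|_2^2)$ have arithmetic mean at most 1. At least half of the ratios are at most 2. Remove those elements, repeat until none is left, and let $V$ be the sum of the spaces obtained.

In both cases below we define Lipschitz scores $\ell_i(b)$ and use the estimate
$$\pi(b)=\sum_ip_i(b)f_i,\qquad p_i(b)\propto\exp\big(-\ell_i(b)\ln(\mathcal N+1)/\epsilon\big),\qquad\sum_ip_i(b)=1.$$
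This map is Lipschitz, and $\sum_ip_i\ell_i\le\min_i\ell_i+\epsilon$. By convexity, $J_t(\hat g_t)\le\sum_ip_iJ_t(f_i)$. Also $\min_iJ_t(f_i)\le\inf_\Gamma J_t+4\epsilon$.

For balanced $\Gamma$, apply (8) to the functions $\sqrt\epsilon f_i$. After approximating a basis of $V$ by continuous functions $\phi$, we obtain vectors $c_i$ with $\|f_i-c_i^T\phi\|_1\le5\sqrt\epsilon$. Put $\ell_i(b)=\|f_i\|_2^2-2c_i^Tb$. Then
$$\big|J_t(f_i)-[y]_t^2-\ell_i(b_t)\big|\le10\sqrt\epsilon+o(1),$$
and so $\mathcal R\le20\sqrt\epsilon+5\epsilon\le25\sqrt\epsilon$.

For convex $\Gamma$, apply (8) to the functions $(f_i-f_j)/16$. Writing $D_{ij}=\|f_i-f_j\|_2^2$, we obtain continuous $\phi$ and vectors $c_{ij}$ with $\|f_i-f_j-c_{ij}^T\phi\|_1\le33\epsilon+D_{ij}/8$. Put
$$\Delta_{ij}(b)=\|f_i\|_2^2-\|f_j\|_2^2-2c_{ij}^Tb,\qquad\ell_i(b)=\max_j\big(\Delta_{ij}(b)+D_{ij}/4\big).$$
The number $\Delta_{ij}(b_t)$ is within $66\epsilon+D_{ij}/4+o(1)$ of $J_t(f_i)-J_t(f_j)$. Thus, for every $i$,
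$$J_t(f_i)-\min_jJ_t(f_j)\le\ell_i(b_t)+66\epsilon+o(1).$$
A minimizer $g^\circ$ of $J_t$ on the convex set $\Gamma$ satisfies $J_t(f_j)-J_t(g^\circ)\ge[f_j-g^\circ]_t^2$. If $f_i$ is within $\epsilon$ of $g^\circ$, this gives $J_t(f_i)-J_t(f_j)\le8\epsilon-D_{ij}+o(1)$ for all $j$. Hence $\min_i\ell_i(b_t)\le74\epsilon+o(1)$, and $\mathcal R\le(74+1+66+4)\epsilon$. □

The $L^1$ duality in part (i) is the one used for statistical-query bounds in [13]. Part (ii) uses approximate sufficient statistics, as in [14], and estimation by pairwise comparisons, as in [15].

**Corollary 1** *Suppose that Assumption 1 holds and that $\Gamma$ is compact, balanced, and bounded by 1. A regular recursion of order $n$ with $\mathcal R=0$ exists if and only if $\Gamma$ spans a subspace of $L^2(\mu)$ of dimension at most $n$.*

*Proof* Let $\nu$ be uniform on $n+1$ linearly independent elements of $\Gamma$. Linear independence is preserved by small perturbations in $L^1(\mu)$, so $\rho_n(\nu)>0$. Scaling these elements by a small $\theta>0$, we get from (7) that $\mathcal R\ge2\theta\rho_n(\nu)-\theta^2>0$.

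Conversely, use (2) with a continuous orthonormal basis of the span and $\hat g_t=b_t^T\phi$. This estimate is within $o(1)$ of the linear least-squares fit. By compactness, the $[\cdot]_t$-distance of $f$ from the span of $\phi$ tends to zero uniformly on $\Gamma$. So $\mathcal R\le0$, and zero outputs show that $\mathcal R=0$. □

In particular, suppose that $\mu$ has infinite support and that the span of $\Gamma$ is dense in $C(X)$, which is the universal approximation property. Then no regular recursion of any order has zero excess cost. Corollary 1 is an asymptotic counterpart of the exact-state theorem in [7].

We now turn to the quantity studied in [4], the distance from the least-squares weights. Write $J_t(w)$ for $J_t(\gamma(w,\cdot))$. In Definition 1, let the estimate be $\hat w_t=\pi_t(s_t)\in\mathbb R^q$, with the Euclidean norm in condition (ii).

**Assumption 2** The set $W$ is compact and convex. The function $\gamma$ and its first two derivatives in $w$ are continuous on $W\times X$, and $|\gamma|\le1$. There are $0<l\le\Lambda$ such that, for all large $t$ and all outputs in $[-2,2]$, the eigenvalues of the Hessian of $J_t$ lie in $[l,\Lambda]$ throughout $W$.

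For large $t$ the minimizer $w_t^\circ$ of $J_t$ on $W$ is then unique.

**Theorem 3** *Suppose that Assumptions 1 and 2 hold. Let $v$ be a random point of $W$ that takes finitely many values, all at distance at least $r>0$ from the boundary. Let $\nu$ be the law of the function $\partial_{w_1}\gamma(v,\cdot)$. For every regular recursion of order $n$ there is a sequence of outputs in $[-2,2]$ with*
$$\limsup_{t\to\infty}|\hat w_t-w_t^\circ|\ge\min\Big\{\frac r2,\ \frac{\rho_n(\nu)}{4\Lambda}\Big\}.$$

*Proof* We may assume that $\rho=\rho_n(\nu)>0$. Fix $0<\delta<\rho/4$ and an initial segment of outputs, and extend it by zeros up to a large time $\tau$. Apply Lemma 1 and Proposition 1(b) with $K=B=2$. Some value of $v$ satisfies $\operatorname{avg}_I\operatorname{dist}_1(\partial_{w_1}\gamma(v,\cdot),V_I)\ge\rho$. For this $v$ there is a hidden sequence of signs with
$$\frac1\tau\sum_{\tau<t\le2\tau}z_t\,\partial_{w_1}\gamma(v,x_t)\ge\rho-2\delta.$$
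Continue both sequences $\pm z$ with $y_t=2\gamma(v,x_t)$ for $2\tau<t\le T=4\tau$. During this stage the distance between the states grows by at most the factor $2^L$. So the two estimates at time $T$ differ by at most $L2^L\delta$.

Let $J^\pm$ be the two costs at time $T$, and let $w^\pm$ be their minimizers. By Assumption 1, the sums $T^{-1}\sum_{t\le T}\gamma\nabla_w\gamma$ and $T^{-1}\sum_{2\tau<t\le T}2\gamma\nabla_w\gamma$, evaluated at $(v,x_t)$, have the same limit. The initial segment contributes $o(1)$. Hence
$$\nabla J^\pm(v)=\mp a+o(1),\qquad a=\frac2T\sum_{\tau<t\le2\tau}z_t\nabla_w\gamma(v,x_t),\qquad|a|\ge\frac\rho2-\delta.$$
Put $e=a/|a|$ and $\theta=\min\{r,|a|/\Lambda\}$. Convexity, minimality, and the upper bound on the Hessian give
$$-a^T(w^+-v)-o(1)\le J^+(w^+)-J^+(v)\le J^+(v+\theta e)-J^+(v)\le-\frac{\theta|a|}2+o(1).$$
Thus $e^T(w^+-v)\ge\theta/2-o(1)$. In the same way, $e^T(w^--v)\le-\theta/2+o(1)$. So $|w^+-w^-|\ge\theta-o(1)$, and for one of the two sequences
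$$|\hat w_T-w_T^\circ|\ge\tfrac12(\theta-L2^L\delta)-o(1).$$
Repeating the construction with $\delta\to0$ completes the proof. □

Theorem 2 of [4] bounds the tracking error of the MEKF from above by a decaying term plus a constant. Theorem 3 shows that, for regular recursions, a constant term is unavoidable whenever $\rho_n(\nu)>0$. We do not use the convergence of $w_t^\circ$ asserted in [4, Theorem 1]. It is deduced there from the vanishing of the increments, which is not sufficient: running means of a bounded sequence need not converge.

## 3 Batch and iterated versions, and other gains

A *batch algorithm* with length $N$ and shift $p\le N$ processes, at stage $j=0,1,\dots$, the data with indices $jp<t\le jp+N$. We say that it has *rank* $r$ if, at each stage, it reads the outputs of the batch only through $r$ linear forms. These forms may be chosen one after another, as arbitrary functions of the inputs and of all values read earlier. The estimate $\hat g_t$ is an arbitrary function of the inputs and of the values read in the stages completed by time $t$.

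The batch filter BMEKF of [4], with prescribed weighting matrices, reads a batch of outputs only through its product with the Kalman gain. So it has rank $q$. The iterated filter IBMEKF with $N_E$ epochs has rank $qN_E$.

**Theorem 4** *Suppose that the inputs have period $p$, let $\mu$ be the empirical measure of one period, and let $\Gamma$ be symmetric. Then parts (i) and (ii) of Theorem 1 hold for every batch algorithm of length $N$, shift $p$, and rank $r$, with $n=r\lceil N/p\rceil$.*

*Proof* Take $F$, $S$, and $\beta$ as in the proof of Theorem 1(i), and use the periods as blocks. Run the algorithm on zero outputs and record all the forms that it reads. A block $I$ meets at most $\lceil N/p\rceil$ batches, so at most $n$ of the forms involve it. Their restrictions to $I$ define linear forms on $S$. Let $V_I$ be the orthogonal complement in $S$ of their common kernel.

For $f\in F$ and $\sigma=\pm1$, put $y_t=\sigma(\tilde f-\Pi_If)(x_t)$ for $t\in I$. All recorded forms vanish on this bounded sequence. By induction, the algorithm chooses the same forms and returns the same estimates as on zero outputs.

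For each multiple $T$ of $p$, choose $f$ satisfying (6), with the average taken over the first $T/p$ blocks. Then choose $\sigma$ so that $[\hat g_T-\sigma f]_T\ge\|f\|_2$. This gives
$$[\hat g_T-\sigma f]_T^2-\kappa[y-\sigma f]_T^2\ge\beta.$$
Some pair $(f,\sigma)$ occurs for infinitely many $T$, which proves (5). Part (ii) was deduced from (5) alone. □

Theorem 4 needs no smoothness and no bound on gains or covariances. It is informative only when $p>n$.

For single-sample updates, the restriction on the gain in (1) cannot simply be dropped. With gain 1, one variable can copy $y_t$ and pass it to the auxiliary variables at the next step. Order one would then suffice to run (2) in any dimension. The bounds do persist for arbitrary gains $a_t>0$ if the guarantee must tolerate perturbations of second order in the gain.

**Theorem 5** *Suppose that the inputs have period $p$ and that $\Gamma$ is symmetric. Consider the recursion*
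$$s_t=s_{t-1}+a_t\big(U_t(s_{t-1})+y_tA_t(s_{t-1})\big)+\xi_t,\qquad\hat g_t=\pi_t(s_t).$$
*Assume that $U_t$ and $A_t$ are uniformly bounded and uniformly Lipschitz on $\mathbb R^D$, and that only the first $n$ components of $A_t$ can be nonzero. Then parts (i) and (ii) of Theorem 1 hold, provided that the supremum defining $\mathcal E_\kappa$ also ranges over perturbations with $|\xi_t|=O\big(a_t\sum_{t-p\le i<t}a_i\big)$.*

*Proof* Let $\bar s_t$ be the trajectory for $y=0$ and $\xi=0$, and put $k_t=a_tA_t(\bar s_{t-1})$. With the periods as blocks, define $V_I$ as in Proposition 1 and $y$ as in Theorem 4. Then
$$s_t=\bar s_t+\sum_{i\le t}y_ik_i$$
equals $\bar s_t$ at the end of each period, and $|s_{t-1}-\bar s_{t-1}|=O(\sum_{t-p\le i<t}a_i)$. Moreover,
$$s_t-s_{t-1}=a_t\big(U_t(\bar s_{t-1})+y_tA_t(\bar s_{t-1})\big).$$
By the Lipschitz condition, $s_t$ solves the recursion with a perturbation of the stated size. We conclude as in Theorem 4. □

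## 4 Application to neural networks

We apply the bounds to networks with one hidden layer of units $\tanh(w^Tx+w_0)$ and an affine output layer, and then to a single unit. Assumption 1 is in force, with the measure $\mu$ specified in each case.

### 4.1 Loss of the dimension-independent rate

Let $X=[0,1]^m$, and let $\mu$ be Lebesgue measure. Let $\Gamma$ consist of the real functions $f(x)=\int e^{i\omega^Tx}\Phi(d\omega)$, where $\Phi$ is a complex measure with
$$\int\max\Big\{1,\sum_j|\omega_j|\Big\}\,|\Phi|(d\omega)\le1.$$
Barron [5, Theorem 1] proved the following. For each such $f$, each probability measure on $X$, and each $H\ge1$, some network with $H$ hidden units approximates $f$ with mean-square error at most $4/H$.

Apply this to the empirical measure. If $\hat g_t$ solves Problem NLS$_t$ over these networks up to $o(1)$, then $[\hat g_t-f]_t\le2[y-f]_t+2/\sqrt H+o(1)$. So off-line training achieves $\mathcal E_8\le8/H$.

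**Corollary 2** *For this $\Gamma$ and $\mu$, every Kalman-type recursion of order $n$ satisfies*
$$\mathcal E_\kappa\ge\frac{(2\kappa n)^{-2/m}}{64\pi^2m^2},$$
*and every regular recursion of order $n$ satisfies $\mathcal R\ge(12n)^{-3/m}/(16\pi m)$.*

*Proof* As in Barron's lower bound for linear approximation, we use orthogonal cosines. For an integer $\Omega\ge1$, put $c=1/(2\pi m\Omega)$. Let $\nu$ be uniform on the functions $c\cos(2\pi k^Tx)$, $k\in\{1,\dots,\Omega\}^m$. They belong to $\Gamma$, are orthogonal, and have squared norm $c^2/2$.

For $\Omega=\lceil(2\kappa n)^{1/m}\rceil\le2(2\kappa n)^{1/m}$, inequality (5) gives
$$\mathcal E_\kappa\ge\frac{c^2}2(1-\kappa n\Omega^{-m})\ge\frac{c^2}4.$$
For $\Omega=\lceil(12n)^{3/m}\rceil\le2(12n)^{3/m}$, apply Lemma 2 (see the Appendix) with $f=\psi=\cos(2\pi k^Tx)$ and $\lambda=\Omega^{-m}$. It gives $\rho_n(\nu)\ge c(1/2-3n\Omega^{-m/3})\ge c/4$. By (7), $\mathcal R\ge c/2-c^2/2\ge c/4$. □

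A floor $\mathcal E_8\le\epsilon$ is thus obtained off line with $O(m/\epsilon)$ weights. A Kalman-type recursion needs order at least $(64\pi^2m^2\epsilon)^{-m/2}/16$, whatever architecture it trains.

### 4.2 Small networks on binary inputs

Let $\mu$ be uniform on $X=\{-1,1\}^m$. Let $\Gamma$ be the set of networks with $m+1$ hidden units whose values on $X$ lie in $[-1,1]$.

**Corollary 3** *For this $\Gamma$ and $\mu$, every Kalman-type recursion of order $n$ has $\mathcal E_\kappa\ge1-\kappa n2^{-m}$, and every regular recursion of order $n$ has $\mathcal R\ge1-6n2^{-m/3}$.*

*Proof* For $A\subset\{1,\dots,m\}$, the parity $\chi_A(x)=\prod_{j\in A}x_j$ is a function of $\sum_{j\in A}x_j$, which takes at most $m+1$ values. With a continuous nonpolynomial activation, $k$ hidden units can interpolate arbitrary values at $k$ distinct points [16, Theorem 5.1]. So $\Gamma$ contains all $2^m$ parities, and these are orthonormal. Take the uniform prior on them. The first bound is (5). The second follows from (7) and Lemma 2 with $f=\psi=\chi_A$ and $\lambda=2^{-m}$. □

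The constant estimate $\hat g_t=0$ has $\mathcal E_\kappa\le1$ and $\mathcal R\le1$. Hence, unless its order is exponential in $m$, a regular recursion gains almost nothing in worst-case excess cost over ignoring the data.

### 4.3 A single neuron with a strongly convex cost

Let $m$ be even, $\gamma(w,x)=\tanh(w^Tx)$, $W=[-2,2]^m$, and $X=[-1,1]^m$. Let the inputs be periodic. One period contains each vertex of $X$ once, and each of the points $e_j/16$ exactly $2^{m+13}$ times, where $e_1,\dots,e_m$ are the coordinate vectors.

**Corollary 4** *For this model and these inputs, Assumption 2 holds with $\Lambda/l<16$. For every regular recursion of order $n\le2^{m/3}/(15\sqrt m)$ there is a sequence of outputs in $[-2,2]$ with*
$$\limsup_{t\to\infty}|\hat w_t-w_t^\circ|>\frac1{1100\sqrt m}.$$

*Proof* Write $g=\tanh$ and $Z=1+2^{13}m$. The Hessian of one squared residual is $2\zeta xx^T$, where $\zeta=g'^2-(y-g)g''$ is evaluated at $w^Tx$.

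At a vertex, $\zeta\in[-3,4]$, since $|g'|,|g''|\le1$ and $|y-g|\le3$. At $e_j/16$ we have $|w^Tx|\le1/8$, so $g'\ge63/64$, $|g''|\le1/4$, and $|y-g|\le17/8$. Hence $\zeta\in[1/4,2]$ there.

The mean of $xx^T$ over the vertices is the identity. Therefore the mean Hessian over any period has its eigenvalues between $(16-6)/Z$ and $(128+8)/Z$. An incomplete period contributes $O(1/t)$, so Assumption 2 holds with $l=9/Z$ and $\Lambda=137/Z$.

Let $v$ be uniform on $\{-1,1\}^m$, so that $r=1$. We apply Lemma 2 to the uniform measure $\mu_0$ on the vertices, with
$$f_v(x)=\partial_{w_1}\gamma(v,x)=x_1\operatorname{sech}^2(v^Tx),\qquad\psi_v(x)=x_1\cos(\pi v^Tx/4).$$
On the vertices,
$$\cos(\pi v^Tx/4)=2^{-m/2}\operatorname{Re}\prod_j(1+iv_jx_j)=2^{-m/2}\sum_A\operatorname{Re}(i^{|A|})\chi_A(v)\chi_A(x).$$
By Parseval's identity, the hypothesis of Lemma 2 holds with $\lambda=2^{-m}$.

Under $\mu_0$ the integer $v^Tx$ is even. Its most likely value is 0, which has probability $\binom m{m/2}2^{-m}\ge1/\sqrt{2m}$. The cosine vanishes unless $v^Tx$ is divisible by 4. Thus
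$$\int f_v\psi_v\,d\mu_0\ge\frac1{\sqrt{2m}}\Big(1-2\sum_{k\ge1}\operatorname{sech}^2(4k)\Big)\ge\frac{0.7}{\sqrt m}.$$
Since $\mu\ge\mu_0/Z$ and $3n2^{-m/3}\le0.2/\sqrt m$, Lemma 2 gives $\rho_n(\nu)\ge1/(2Z\sqrt m)$. Theorem 3 now gives the lower bound $1/(1096\sqrt m)$. □

In [4] the outputs are noise-free values of a continuous function of the inputs. Corollary 4 transfers to that setting, with the total dimension $D$ in place of $n$, for recursions whose bounds in Definition 1(ii) hold uniformly over all input sequences.

To see this, note that the construction uses only finitely many pairs $(x,y)$. Replace $x$ in each pair by a nearby point $x'(x,y)\in X$, with all these points distinct. Some continuous $f$ then satisfies $f(x'(x,y))=y$. The algorithm applied to the modified data is a regular recursion of order $D$ in the original data. By uniform strong convexity, the minimizers move arbitrarily little when the points $x'$ are close enough to $x$.

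The exponential bounds are a property of regular recursions and do not apply to all one-pass methods. For bounded Lipschitz models, deterministic merge-and-reduce schemes keep a weighted subsample whose cost is uniformly within $\epsilon$ of $J_t$. Its size is polynomial in the number of weights, the Lipschitz and diameter bounds, $1/\epsilon$, and $\log t$ [17].

## 5 Conclusions

For inputs with a limiting distribution and worst-case outputs, the accuracy of Lipschitz recursions with gain $1/t$ is governed by linear approximation. For Kalman-type recursions on compact symmetric classes, Kolmogorov widths determine the optimal error floor up to a factor of two in order and in accuracy. A covariance matrix, or any other auxiliary state not driven directly by the outputs, cannot overcome this bound. For general regular recursions, $L^1$ widths give lower bounds that can be exponential in the input dimension, even for strongly convex costs.

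The unfavorable outputs are nonstationary and depend on the algorithm, so these results are compatible with good performance on stationary data. They show that a deterministic guarantee beyond the linear one must restrict the data or leave the class of regular recursions, for instance by storing selected observations. Two questions remain open: the worst-case accuracy of the unperturbed single-sample MEKF, and whether the logarithmic factor in Theorem 2(ii) is necessary.

## Appendix

**Lemma 1** *For every finite $F\subset C(X)$ and every $\delta>0$ there is an admissible space $S$ with the following property. For each subspace $V\subset S$ and each $f\in F$, some $h\in S$ satisfies*
$$h\perp V,\qquad\|h\|_\infty\le1,\qquad\langle h,f\rangle\ge\operatorname{dist}_1(f,V)-\delta.$$

*Proof* Cover $X$ by finitely many small balls with $\mu$-null boundaries, and take successive differences. This gives a partition into Borel cells with null boundaries, on each of which every $f\in F$ oscillates by at most $\delta$. Let $S$ be spanned by the indicators of the cells of positive measure. Then $S$ is admissible.

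The conditional expectation $\bar f\in S$ satisfies $\|f-\bar f\|_1\le\delta$. Under the pairing $\langle\cdot,\cdot\rangle$, the dual of $(S,\|\cdot\|_1)$ is $(S,\|\cdot\|_\infty)$. By the Hahn–Banach theorem there is $h\in S$ with $h\perp V$, $\|h\|_\infty\le1$, and $\langle h,\bar f\rangle=\operatorname{dist}_1(\bar f,V)$. Since $\langle h,f\rangle=\langle h,\bar f\rangle$, the claim follows. □

**Lemma 2** *Let $\mu$ be a probability measure. Let $(f,\psi)$ be a random pair of functions bounded by 1, taking finitely many values. Suppose that $\lambda>0$ and $\mathbb E\langle u,\psi\rangle^2\le\lambda\|u\|_2^2$ for all $u\in L^2(\mu)$. Then every subspace $V\subset L^1(\mu)$ of dimension at most $n$ satisfies*
$$\mathbb E\operatorname{dist}_1(f,V)\ge\mathbb E\langle f,\psi\rangle-3n\lambda^{1/3}.$$

*Proof* By Auerbach's lemma, $V$ has a basis $\{u_j\}$ with $\|u_j\|_1=1$ whose coefficient functionals have norm 1. A best approximation $u=\sum_jc_ju_j$ of $f$ has $\|u\|_1\le2$, so $|c_j|\le2$.

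Put $\omega=\sum_j|u_j|$ and $A=\{\omega\le\lambda^{-1/3}\}$. Since $\int\omega\,d\mu\le n$,
$$\mu(A^c)\le n\lambda^{1/3},\qquad\sum_j\|u_j1_A\|_2^2\le\int_A\omega^2\,d\mu\le n\lambda^{-1/3}.$$
Testing $f-u$ against $\psi1_A$ gives
$$\operatorname{dist}_1(f,V)\ge\langle f,\psi\rangle-\mu(A^c)-2\sum_j|\langle u_j1_A,\psi\rangle|.$$
By the hypothesis and the Cauchy–Schwarz inequality, the last sum has expectation at most
$$\sqrt\lambda\sum_j\|u_j1_A\|_2\le\sqrt\lambda\,\sqrt n\,\sqrt{n\lambda^{-1/3}}=n\lambda^{1/3}.\qquad\square$$
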